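\documentclass[11pt]{article}
\usepackage[a4paper,total={6.2in,9.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Sy}{\mathbb S}
\newcommand{\ve}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\st}{\stackrel{st}{\longrightarrow}}

\title{Second-Order Efficient Kernel Estimation of\\ Integrated Volatility Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of $\int_0^Tg(c_t)dt$ from $n$ observations of a multidimensional It\^o semimartingale with spot covariance $c$. Figueroa-L\'opez, Pang and Wu proved that the kernel plug-in estimator satisfies a central limit theorem with three bias terms and a variance that does not depend on the kernel. We combine a backward and a forward kernel estimator so that no bias term arises for any window $n^{1/3}\ll k_n\ll n^{2/3}$, under weaker assumptions. We then go one order further. When $k_n\asymp\sqrt n$, the next term of the error has size $n^{-3/4}$. We find its stable limit and show that a matrix exponential kernel minimizes its variance. For continuous martingale models without leverage, we compute the $n^{-3/2}$ term of the mean squared error and prove a matching local minimax lower bound over all estimators. A data-driven exponential kernel attains the constant.
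\end{abstract}

\section{Introduction}

Let $X$ be a $d$-dimensional It\^o semimartingale with spot covariance $c$, observed on $[0,T]$ with mesh $\Delta_n=T/n$. This paper deals with the functional
\[
V(g)_T=\int_0^Tg(c_t)\,dt
\]
for a smooth function $g$. Quarticity, integrated betas and integrated eigenvalues are all of this form.

The usual estimator is a Riemann sum of $g(\hat c_i)$, where $\hat c_i$ averages about $k_n$ squared increments. For a uniform window, Jacod and Rosenbaum \cite{JR13} proved a central limit theorem (CLT) for a corrected version when $n^{1/3}\ll k_n\ll n^{1/2}$. They treated $k_n\asymp\sqrt n$ in \cite{JR15}. The limiting variance is the efficient one \cite{CDG,RSW}. Kernel weights were used by Kristensen \cite{Kr}. Figueroa-L\'opez, Pang and Wu \cite[Theorem 2.1]{FPW} showed that, for a general two-sided kernel and $k_n\sim\theta\Delta_n^{-1/2}$, the plug-in estimator $V(g)^n_T$ satisfies
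\begin{equation}\label{eq:fpw}
\Delta_n^{-1/2}\big(V(g)^n_T-V(g)_T\big)\st A^1+A^2+A^3+Z .
\end{equation}
Here $Z$ is the efficient mixed Gaussian limit. The biases $A^1,A^2,A^3$ are due to the edges, to the sampling error of $\hat c_i$ and to the volatility of volatility $\tilde c$. In \cite{FPW} each of them is estimated and subtracted.

There are other routes to a centered limit. Li, Liu and Xiu \cite{LLX} use a multiscale jackknife, and Yang \cite{Ya} gives analytic corrections for a wider range of windows. Li, Todorov and Tauchen \cite{LTT} remove growth conditions on $g$, and Li and Liu \cite{LL} allow long memory in volatility. For quarticity with $k_n\ll\sqrt n$, Guo \cite{Gu} analyzes products of a squared return and a backward average.

The question behind \cite{FPW} is whether a better kernel for spot volatility, such as the exponential kernel \cite{FN,FL,FW}, gives a better estimator of $V(g)_T$. A first-order CLT cannot settle this, since all the corrected estimators have the same limit $Z$. We answer the question by passing to the next order. The results are as follows.
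\begin{enumerate}
\item A forward--backward kernel estimator satisfies \eqref{eq:fpw} with $A^1=A^2=A^3=0$ whenever $n^{1/3}\ll k_n\ll n^{2/3}$ (Theorem \ref{th1}). The kernel may be nonsmooth, signed, operator-valued and data-driven, and $g$ needs no growth condition. The exponent $2/3$ is sharp for this estimator.
\item For $k_n\asymp\sqrt n$, the error is a term that does not involve the kernel plus a term of order $\Delta_n^{3/4}$. We obtain their joint stable limit, with leverage and price jumps allowed (Theorem \ref{th2}), and we minimize the second variance over kernels and bandwidths (Proposition \ref{pr:opt}).
\item In the absence of drift, jumps and leverage, this minimum is the exact second-order local minimax risk among all estimators (Theorems \ref{th3} and \ref{th4}). For $d=1$ the optimal mean squared error is
\begin{equation}\label{eq:intro}
2\Delta_n\E\!\int_0^T\!g'(c_t)^2c_t^2\,dt+\sqrt2\,\Delta_n^{3/2}\,\E\!\int_0^T\!g''(c_t)^2c_t^3\sqrt{\tilde c_t}\,dt+o(\Delta_n^{3/2}).
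\end{equation}
\end{enumerate}
Items 2 and 3 are the main contribution. We know of no earlier second-order limit theorem or efficiency bound for these functionals.

Several ideas are borrowed. Correcting a plug-in estimator by a second-order Taylor term with the diagonal removed comes from the estimation of density functionals \cite{BR,La,RLTV}. Second-order minimaxity was developed for other models by Golubev and Levit \cite{GoL} and by Dalalyan, Golubev and Tsybakov \cite{DGT}. Our lower bound uses the integration by parts behind the van Trees inequality \cite{GiL}, along a vector field that depends on the data.

Section \ref{s2} contains the framework and the results, and Section \ref{s3} compares two kernels. All proofs are in the appendices.

\medskip\noindent\textbf{Notation.}
\begin{itemize}
\item $\Sy$ is the space of symmetric $d\times d$ matrices, with $x\cdot y=\operatorname{tr}(xy)$. An operator is a linear map on $\Sy$ or $\Sy^2$. Its adjoint is marked by $*$, and its trace is $\Tr$.
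\item For $x\in\Sy$, $\check x=\mathsf C(x)$ is the operator $y\mapsto2xyx$. It is the covariance of $\xi\xi^*$ for $\xi\sim N(0,x)$.
\item $H(x)=\nabla^2g(x)$ is viewed as an operator, and $\Sigma(x)=\nabla g(x)\cdot\check x\nabla g(x)$.
\item $(F\star G)(u)=\int_0^uF(u-s)G(s)\,ds$, and $\st$ denotes stable convergence in law.
\end{itemize}

\section{The Setting, Estimator, and Main Results}\label{s2}

On a filtered space $(\Omega,\F,(\F_t),\mathbb P)$, let
\begin{align}
X_t&=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int_E\delta(s,z)\,\mathfrak p(ds,dz),\label{eq:X}\\
c_t&:=\sigma_t\sigma_t^*=c_0+\int_0^t\tilde\mu_s\,ds+\int_0^t\tilde\sigma_s\,dW_s .\label{eq:c}
\end{align}
Here $W$ is a Brownian motion of any finite dimension, and $\mathfrak p$ is a Poisson measure with intensity $ds\otimes\mathfrak m(dz)$. The operator $\tilde c_t=\tilde\sigma_t\tilde\sigma_t^*$ is the volatility of volatility.

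\begin{assumption}\label{a1}
The processes $\mu,\sigma,\tilde\mu,\tilde\sigma$ are progressively measurable and locally bounded, and $\delta$ is predictable. For some $r\in[0,1)$, there are stopping times $T_m\uparrow\infty$ and functions $\Gamma_m$ with $\int\Gamma_m^r\,d\mathfrak m<\infty$ and $|\delta(t,z)|\wedge1\le\Gamma_m(z)$ for $t\le T_m$. The function $g$ is $C^3$ on an open set $\mathcal O\subset\Sy$ that a.s.\ contains $\{c_t:t\le T\}$.
\end{assumption}

We set $g$ and its derivatives to zero outside $\mathcal O$. With $t_j=j\Delta_n$ and $\Delta^n_jX=X_{t_j}-X_{t_{j-1}}$, put
\begin{equation}\label{eq:Y}
Y_j=\Delta_n^{-1}(\Delta_j^nX)(\Delta_j^nX)^*\mathbf 1_{\{|\Delta_j^nX|\le v_n\}},\qquad v_n\asymp\Delta_n^{\varpi},\quad\frac7{16-2r}\le\varpi<\frac12 .
\end{equation}
This is the widest range of $\varpi$ allowed in \cite{FPW} when $X$ jumps. If $X$ is continuous, any $\varpi<1/2$ may be used, and so may $v_n=\infty$.

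A \emph{kernel} is a measurable operator-valued function $K$ on $[0,\infty)$ with $\int_0^\infty K=I$. We write $L(u)=\int_u^\infty K$. The estimator uses a kernel $K_j=K_j^n$ at the $j$th increment, a window $k_n\in\mathbb N$ and a maximal lag $N_n\in\mathbb N$.

\begin{assumption}\label{a2}
We have $k_n^3\Delta_n\to\infty$, $b_n:=k_n\Delta_n\to0$ and $N_n/k_n\to\infty$. Each $K_j$ is $\F_{t_{j-N_n-1}\vee0}$-measurable. It takes values in a fixed set $\mathcal K$ of kernels that is compact for the supremum norm and on which $|K(u)|\le C(1+u)^{-5/2}$.
\end{assumption}

A single bounded scalar kernel with this decay, together with $N_n=n$, is always allowed. Let $N_j^-=(j-1)\wedge N_n$ and $N_j^+=(n-j)\wedge N_n$. The backward and forward spot estimators are
\begin{equation}\label{eq:spot}
\hat c_j^\pm=\sum_{l=1}^{N_j^\pm}a_{j,l}^\pm Y_{j\pm l},\qquad
a_{j,l}^\pm=\int_{(l-1)/k_n}^{l/k_n}K_j(u)\,du+\frac{L_j(N_j^\pm/k_n)}{N_j^\pm}.
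\end{equation}
The weights sum to $I$, and neither estimator uses $Y_j$. Define
\[
\phi(p,y,f)=g(p)+\nabla g(p)\cdot(y-p)+\tfrac12(y-p)\cdot H(p)(f-p).
\]
With $j_n=\lceil\log n\rceil+2$, our estimator and its oracle version are
\begin{equation}\label{eq:est}
\widehat V_n=\Delta_n\sum_{j=j_n}^{n-1}\phi(\hat c_j^-,Y_j,\hat c_j^+),\qquad
V_n^\circ=\Delta_n\sum_{j=1}^n\phi(c_{t_{j-1}},Y_j,c_{t_j}).
\end{equation}
For quarticity, the summand of $\widehat V_n$ is $Y_j\hat c_j^-+Y_j\hat c_j^+-\hat c_j^-\hat c_j^+$. Given the past, both $Y_j$ and $\hat c_j^+$ are nearly unbiased for $c_{t_{j-1}}$, and their errors are nearly uncorrelated. The conditional mean of the summand is therefore close to the second-order Taylor polynomial of $g(c_{t_{j-1}})$ around $\hat c_j^-$. This is why no bias has to be estimated.

\begin{theorem}\label{th1}
Under Assumptions \ref{a1} and \ref{a2},
\[
\widehat V_n-V_n^\circ=O_P\big(k_n^{-3/2}+b_n^{3/2}\big),\qquad\Delta_n^{-1/2}\big(V_n^\circ-V(g)_T\big)\st Z,
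\]
where, given $\F$, $Z$ is centered Gaussian with variance $\int_0^T\Sigma(c_t)dt$. In particular, if $k_n^3\Delta_n^2\to0$, then
\begin{equation}\label{eq:clt}
\Delta_n^{-1/2}\big(\widehat V_n-V(g)_T\big)\st Z .
\end{equation}
\end{theorem}

This $Z$ is the one in \eqref{eq:fpw}. By \eqref{eq:unif} below, $\Delta_n\sum_{j=j_n}^{n-1}\Sigma(\hat c_j^-)$ is consistent for its variance.

The oracle involves neither kernel nor window, so their whole effect lies in $\widehat V_n-V_n^\circ$. Given a kernel $K$, a point $x$, an operator $s\ge0$ and $\theta\in(0,\infty]$, let $J=L^*H(x)\star L$ and
\begin{equation}\label{eq:Ups}
\Upsilon_\theta(K;x,s)=\frac14\int_0^\infty\Big[\theta^{-4}\Tr(J''\check xJ''\check x)+2\theta^{-2}\Tr(J'\check xJ's)+\Tr(JsJs)\Big](u)\,du .
\end{equation}

\begin{theorem}\label{th2}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $k_n\sqrt{\Delta_n}\to\theta\in(0,\infty]$. Suppose that $\int_0^T\|K_{\lceil t/\Delta_n\rceil}-\bar K_t\|_\infty dt\to0$ in probability for a progressive $\mathcal K$-valued process $\bar K$, as is the case for a fixed kernel. Then
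\[
\Big(\Delta_n^{-1/2}\big(V_n^\circ-V(g)_T\big),\ b_n^{-3/2}\big(\widehat V_n-V_n^\circ\big)\Big)\st(Z,Z').
\]
Given $\F$, the variable $Z'$ is centered Gaussian, independent of $Z$, with variance $\int_0^T\Upsilon_\theta(\bar K_t;c_t,\tilde c_t)\,dt$.
\end{theorem}

\begin{corollary}
In the setting of Theorem \ref{th2}, if $k_n\Delta_n^{2/3}\to\theta'\in(0,\infty)$, the limit in \eqref{eq:clt} becomes $Z+\theta'^{3/2}Z'$, with $\theta=\infty$. For $d=1$, $Z'$ is nondegenerate on $\{\int_0^Tg''(c_t)^2\tilde c_t^2dt>0\}$. Hence the condition $k_n^3\Delta_n^2\to0$ cannot be relaxed.
\end{corollary}

For finite $\theta$, the variance at the scale $\Delta_n^{3/4}$ is the integral of $\theta^3\Upsilon_\theta$. To minimize it, define for positive definite $x$
\begin{equation}\label{eq:opt}
\begin{gathered}
\kappa=(\check x^{-1/2}s\,\check x^{-1/2})^{1/2},\qquad H_0=\check x^{1/2}H(x)\check x^{1/2},\\
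\Upsilon_{\min}(x,s)=\tfrac12\Tr(H_0\kappa H_0),\qquad K^{x,s}(u)=\check x^{1/2}\kappa e^{-u\kappa}\check x^{-1/2}.
\end{gathered}
\end{equation}

\begin{proposition}\label{pr:opt}
For every kernel with $|K(u)|\le C(1+u)^{-5/2}$ and every $\theta\in(0,\infty)$,
\[
\theta^3\Upsilon_\theta(K;x,s)\ge\Upsilon_{\min}(x,s).
\]
If $s>0$, equality holds for $\theta=1$ and $K=K^{x,s}$. If moreover $d=1$ and $g''(x)\ne0$, equality holds only when $\theta^{-1}K(\cdot/\theta)=K^{x,s}$ a.e.
\end{proposition}

The optimal kernel is the same for all $g$, and it can be estimated. Take $k_n=\lceil\Delta_n^{-1/2}\rceil$, $\ell_n=\lceil n^{1/4}\rceil$ and $N_n=\ell_nk_n$, and let $\bar Y_i=k_n^{-1}\sum_{l=0}^{k_n-1}Y_{i-l}$. For $j>3N_n+1$ and $i=j-N_n-1$, put
\begin{equation}\label{eq:pilot}
x_j^0=\bar Y_i,\qquad s_j^0=\frac{3k_n}{2\ell_n}\sum_{\nu=0}^{\ell_n-1}\big(\bar Y_{i-\nu k_n}-\bar Y_{i-(\nu+1)k_n}\big)^{\otimes2}-3\,\mathsf C(\bar Y_i).
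\end{equation}
For smaller $j$, set both to zero. Given $\lambda\in(0,1)$, let $\hat x_j$ and $\hat s_j$ be their Euclidean projections on $\{\lambda I\le x\le\lambda^{-1}I\}$ and $\{0\le s\le\lambda^{-1}I\}$. We write $\widehat V_n^\lambda$ for \eqref{eq:est} with $K_j=K^{\hat x_j,\hat s_j+\lambda I}$. Theorems \ref{th1} and \ref{th2} apply to it, by Lemma \ref{l:pilot}.

Proposition \ref{pr:opt} compares only estimators of the form \eqref{eq:est}. To compare all estimators, we turn to the mean squared error. A class $\mathcal P$ of models is called \emph{regular} if the following three conditions hold.
\begin{enumerate}
\item In each model, $X_t=\int_0^tc_s^{1/2}dW_s$. The process $c$ is a continuous It\^o process, with drift $\tilde\mu$ and diffusion operator $\tilde c$, in a filtration $(\mathcal H_t)$ independent of $W$. The filtration $(\F_t)$ is generated by $(\mathcal H_t)$ and $W$.
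\item For one constant $A\ge1$, we have $A^{-1}I\le c_t\le AI$, $|\tilde\mu_t|\le A$ and $\tilde c_t\le AI$.
\item $\sup_{P\in\mathcal P}\E_P\int_u^T(|\tilde\mu_t-\tilde\mu_{t-u}|+|\tilde c_t-\tilde c_{t-u}|)\,dt\to0$ as $u\downarrow0$.
\end{enumerate}
The third condition is automatic for a single model. In the next two theorems, $v_n=\infty$ and $g\in C^3(\Sy)$ has compact support. The support condition does not restrict the target, since $c$ stays in a compact set. For an estimator $\widetilde V$, define
\begin{align*}
\mathcal E_n(\widetilde V,P)&=\Delta_n^{-3/2}\Big\{\E_P\big(\widetilde V-V(g)_T\big)^2-\Delta_n\E_P\int_0^T\Sigma(c_t)\,dt\Big\},\\
\mathcal B(P)&=\E_P\int_0^T\Upsilon_{\min}(c_t,\tilde c_t)\,dt .
\end{align*}

\begin{theorem}\label{th3}
For every regular class $\mathcal P$ there is a constant $C$ such that, for all $\lambda<1/A$,
\[
\limsup_{n\to\infty}\sup_{P\in\mathcal P}\big|\mathcal E_n(\widehat V_n^\lambda,P)-\mathcal B(P)\big|\le C\sqrt\lambda .
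\]
Consequently, $\mathcal E_n(\widehat V_n^{\lambda_n},P)\to\mathcal B(P)$ uniformly on $\mathcal P$ if $\lambda_n\to0$ slowly enough.
\end{theorem}

We measure the distance between two models by the Prokhorov distance between their laws of $(c,\tilde c)$ in $C[0,T]\times L^1[0,T]$.

\begin{theorem}\label{th4}
Let $P_0$ belong to a regular class, and let $\epsilon>0$. There is a regular class $\mathcal P$, whose members are within distance $\epsilon$ of $P_0$ and satisfy $|\mathcal B(P)-\mathcal B(P_0)|\le\epsilon$, such that
\[
\liminf_{n\to\infty}\ \inf_{\widetilde V}\ \sup_{P\in\mathcal P}\mathcal E_n(\widetilde V,P)\ge\mathcal B(P_0)-\epsilon .
\]
The infimum is over all measurable functions of $X_{t_0},\dots,X_{t_n}$.
\end{theorem}

Thus $\mathcal B(P_0)$ is the exact second-order local minimax constant. In this sense, no choice of kernel, bias correction or jackknife weights improves on $\widehat V_n^{\lambda_n}$.

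\begin{remark}
As in \cite{FPW}, the volatility is continuous here, whereas the first-order results of \cite{JR13,JR15,LLX} allow it to jump. Theorems \ref{th1} and \ref{th2} allow leverage, but we do not claim that $\mathcal B$ is the local minimax constant at a model with leverage. In such a model the signed returns carry further information on $c$.
\end{remark}

\section{Comparison of Kernels}\label{s3}

The comparison below is analytic; we report no simulations. For $d=1$ we have $\kappa=\sqrt{s/(2x^2)}$ and $\Upsilon_{\min}=\sqrt2\,g''(x)^2x^3\sqrt s$, which gives \eqref{eq:intro}. Let $I_q$ be the squared $L^2$ norm of the $q$th derivative of $L\star L$, and let $\bar\theta=\theta\kappa$. Then
\[
\theta^3\Upsilon_\theta=\tfrac12\big(I_2/\bar\theta+2I_1\bar\theta+I_0\bar\theta^3\big)\,\Upsilon_{\min}.
\]
\begin{center}
\begin{tabular}{lccccc}\hline
$K(u)$&$I_2$&$I_1$&$I_0$&best $\bar\theta$&smallest $\theta^3\Upsilon_\theta/\Upsilon_{\min}$\\\hline
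$e^{-u}$&$5/4$&$1/4$&$1/4$&$1$&$1$\\
$\mathbf 1_{[0,1]}(u)$&$8/3$&$4/15$&$11/210$&$\approx1.66$&$\approx1.37$\\\hline
\end{tabular}
\end{center}
Even with its best local bandwidth, the uniform kernel has a second-order variance about $37\%$ above the bound.

\appendix
\section{Proof of Main Results}

We drop the index $n$ from $\Delta_n,k_n,b_n$. We write $V=V(g)_T$, $c_j=c_{t_j}$, $\F_j=\F_{t_j}$, $\E_j=\E[\cdot|\F_j]$, $H_j=H(c_{j-1})$ and $R_n=\widehat V_n-V_n^\circ$. The norm of $L^q(\mathbb P)$ is $\|\cdot\|_q$, and $O_q,o_q$ denote orders in this norm. By standard localization \cite[Section 4.4.1]{JP}, we assume that $\mu,\sigma,\tilde\mu,\tilde\sigma$ are bounded and that $|\delta(t,z)|\le\Gamma(z)$, with $\Gamma$ bounded and $\int\Gamma^rd\mathfrak m<\infty$.

\subsection{Preliminary results}

Let $x_j=Y_j-c_{j-1}$ and $D_j=c_j-c_{j-1}$. Decompose
\[
\bar\ve_j:=(x_j,\Delta^{-1/2}D_j)=\ve_j+\sqrt\Delta\,\beta_j,\qquad\ve_j=(\xi_j,\zeta_j):=\bar\ve_j-\E_{j-1}\bar\ve_j,
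\]
and put $\Xi_j=\E_{j-1}\ve_j^{\otimes2}$. An array $(G_j)$ is identified with the process $t\mapsto G_{\lceil t/\Delta\rceil}$. Lemmas \ref{l:basic}, \ref{l:av} and \ref{l:pilot} are proved in Appendix \ref{appB}.

\begin{lemma}\label{l:basic}
\begin{enumerate}
\item[(i)] $\E_{j-1}|\ve_j|^8+|\beta_j|\le C$.
\item[(ii)] $\beta_j\to(0,\tilde\mu_t)$ and $\Xi_j\to\operatorname{diag}(\check c_t,\tilde c_t)$ in $L^2(dt\otimes d\mathbb P)$.
\item[(iii)] For each square-integrable martingale $N$, the array $\Delta^{-1/2}\E_{j-1}[\ve_j\Delta_j^nN]$ converges in $L^2(dt\otimes d\mathbb P)$. The first component of the limit is zero.
\item[(iv)] On a regular class, (i) holds for moments of every order, and (i) and (ii) hold uniformly.
\end{enumerate}
\end{lemma}

Set $e_j^-=\hat c_j^--c_{j-1}$ and $e_j^+=\hat c_j^+-c_j$. Summation by parts gives $e_j^\pm=\sum_lw_{j,l}^\pm\bar\ve_{j\pm l}$, where
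\[
w_{j,l}^-=\Big(a_{j,l}^-,\ -\sqrt\Delta\sum_{l'\ge l}a_{j,l'}^-\Big),\qquad
w_{j,l}^+=\Big(a_{j,l}^+,\ \sqrt\Delta\sum_{l'>l}a_{j,l'}^+\Big).
\]
Put $\rho=k^{-1/2}+b^{1/2}$ and $\rho_j=(k\wedge(j-1)\wedge(n-j))^{-1/2}+b^{1/2}$. Note that $\sqrt\Delta\le\rho^2$. Assumption \ref{a2} yields $|a_{j,l}^\pm|\le Ck'^{-1}(1+l/k')^{-5/2}$ with $k'=k\wedge N_j^\pm$. Hence the $|w_{j,l}^\pm|$ have deterministic bounds whose squares sum over $l$ to at most $C\rho_j^2$, and
\begin{equation}\label{eq:w}
|w_{j,l}^\pm|\le C\rho k^{-1/2}(1+l/k)^{-3/2}\qquad\text{if }N_j^\pm\ge k .
\end{equation}

\begin{lemma}\label{l:mom}
Let $u_j$ be $\F_{j-1}$-measurable vectors or operators, and let $2\le q\le8$. Then:
\begin{enumerate}
\item[(a)] $\|\sum_ju_j\bar\ve_j\|_q\le C(\sum_j\|u_j\|_q^2)^{1/2}$, and likewise with $\ve_j$. In particular, $\|e_j^\pm\|_q\le C\rho_j$.
\item[(b)] $\|\Delta\sum_jx_j\cdot u_je_j^+\|_2\le C\Delta(\sum_j\rho_j^2\|u_j\|_2^2)^{1/2}$.
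\item[(c)] $\|\Delta\sum_{j\le n-k}u_j\cdot e_j^+\|_2\le C\rho\sqrt b\,(\Delta\sum_j\|u_j\|_2^2)^{1/2}$.
\item[(d)] $\|\Delta\sum_jx_j\cdot u_jD_j\|_2\le o(\sqrt\Delta)\,(\Delta\sum_j\|u_j\|_4^2)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply the Burkholder and Minkowski inequalities to $\sum u_j\ve_j$, and Cauchy--Schwarz to $\sqrt\Delta\sum u_j\beta_j$. The weights of $e_j^\pm$ are known before the first increment that they multiply, so the bound applies to $e_j^\pm$.

The sum in (b) equals $\Delta\sum_i\bar\ve_i\cdot\sum_{j<i}(u_jw_{j,i-j}^+)^*x_j$. Apply (a) to the outer sum and then to the inner one.

The sum in (c) equals $\Delta\sum_i\bar\ve_i\cdot\sum_{j<i,\,j\le n-k}(w_{j,i-j}^+)^*u_j$. Apply (a), then Young's convolution inequality. The bounds \eqref{eq:w} sum to at most $C\rho\sqrt k$.

In (d), the martingale part is at most $C\Delta(\Delta\sum\|u_j\|_2^2)^{1/2}$ in $L^2$. For the compensator, use H\"older's inequality. The bounded array $\Delta^{-1/2}\E_{j-1}[x_j\otimes D_j]$ tends to zero in $L^4(dt\otimes d\mathbb P)$ by Lemma \ref{l:basic}(ii).
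\end{proof}

By (a), $\sum_{j\ge j_n}\E|\sum_la_{j,l}^-x_{j-l}|^8\le C(j_n^{-3}+nk^{-4})\to0$. Also, $\sum_la_{j,l}^-(c_{j-l-1}-c_{j-1})\to0$ uniformly in $j$, by the continuity of $c$ and the tail bound on the weights. Therefore
\begin{equation}\label{eq:unif}
\max_{j_n\le j<n}|e_j^-|\to0\quad\text{in probability}.
\end{equation}
With probability close to one, the path of $c$ lies in a fixed compact subset of $\mathcal O$. By \eqref{eq:unif}, only the values of $g$ near this set matter. As in \cite{LTT}, we may thus assume from now on that $g\in C^3(\Sy)$ has compact support.

Call a uniformly bounded array $(G_j)$ \emph{slow} if $G_j$ is $\F_{j-1}$-measurable and, for every $M$,
\[
\max_{l\le Mk}\Delta\sum_{j>l}\E|G_j-G_{j-l}|\to0 .
\]
Products and continuous functions of slow arrays are slow. A bounded predictable array that converges in $L^1(dt\otimes d\mathbb P)$ is slow, by continuity of translations. Thus $c_{j-1}$, $\beta_j$ and $\Xi_j$ are slow. By Lemma \ref{l:basic}(iv), this remains true if the model varies with $n$ inside a regular class.

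\begin{lemma}\label{l:av}
Fix $M\in\mathbb N$ and let $m=2Mk$. For $j>m$, let $\eta_j=k^{-1/2}\sum_{l=1}^mF_{j,l}\ve_{j-l}$, where the $F_{j,l}$ are uniformly bounded and $\F_{j-m-1}$-measurable. For slow arrays $G_j$ of linear forms, the sums
\[
\Delta\sum_jG_j[\eta_j],\qquad
\Delta\sum_jG_j\Big[\eta_j^{\otimes2}-\frac1k\sum_lF_{j,l}\Xi_jF_{j,l}^*\Big],\qquad
\Delta\sum_jG_j[\eta_j^{\otimes3}]
\]
are $o_2(1)$. This also holds along any sequence of models in a regular class.
\end{lemma}

\begin{lemma}\label{l:pilot}
The arrays \eqref{eq:pilot} satisfy $(x_j^0,s_j^0)\to(c_t,\tilde c_t)$ in $L^1(dt\otimes d\mathbb P)$. The convergence is uniform on regular classes.
\end{lemma}

We use the following form of the stable martingale CLT \cite[Theorem 2.2.15]{JP}. Let $\chi_j$ be $(\F_j)$-martingale differences with $\sum_j\E|\chi_j|^4\to0$. Suppose that, for each $t$ and in probability,
\begin{equation}\label{eq:JP}
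\sum_{j\le t/\Delta}\E_{j-1}\chi_j^{\otimes2}\to\mathsf Q_t,\qquad\sum_{j\le t/\Delta}\E_{j-1}[\chi_j\Delta_j^nN]\to0,
\end{equation}
where $\mathsf Q$ is continuous and $N$ is any square-integrable martingale. Then $\sum_j\chi_j$ converges stably to a conditionally centered Gaussian vector with covariance $\mathsf Q_T$.

\subsection{Proof of Theorem \ref{th1}}

\subsubsection{The leading term}
It\^o's formula gives $\Delta\sum_jg(c_{j-1})-V=O_2(\Delta)$. By Lemmas \ref{l:basic}(ii) and \ref{l:mom}(d),
\begin{equation}\label{eq:lead}
V_n^\circ-V=\Delta\sum_j\nabla g(c_{j-1})\cdot\xi_j+o_2(\sqrt\Delta).
\end{equation}
By Lemma \ref{l:basic}, the array $\chi_j=\sqrt\Delta\,\nabla g(c_{j-1})\cdot\xi_j$ satisfies the conditions of the stable CLT with $\mathsf Q_t=\int_0^t\Sigma(c_s)ds$.

\subsubsection{The remainder $R_n$}
Let $\hat H_j=H(\hat c_j^-)$. Expanding $\phi$, we find
\begin{align}
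&\phi(\hat c_j^-,Y_j,\hat c_j^+)-\phi(c_{j-1},Y_j,c_j)=T_j+r_j,\nonumber\\
&T_j=\tfrac12\big[x_j\cdot H_je_j^-+(x_j-e_j^-)\cdot H_je_j^+\big]+\tfrac16\nabla^3g(c_{j-1})[(e_j^-)^{\otimes3}],\label{eq:T}\\
&r_j=r_j^0+x_j\cdot r_j^1+\tfrac12x_j\cdot(\hat H_j-H_j)(e_j^++D_j)-\tfrac12e_j^-\cdot(\hat H_j-H_j)e_j^+-\tfrac12e_j^-\cdot\hat H_jD_j .\nonumber
\end{align}
Here $r_j^0$ is a Taylor remainder with $|r_j^0|\le|e_j^-|^3\omega(|e_j^-|)$, for a bounded function $\omega$ with $\omega(0+)=0$. The term
\[
r_j^1=\nabla g(\hat c_j^-)-\nabla g(c_{j-1})-\tfrac12(\hat H_j+H_j)e_j^-
\]
is $\F_{j-1}$-measurable and bounded by $C|e_j^-|^2$.

Fix $M\in\mathbb N$, and let $m=2Mk$ and $\mathcal J=\{j:2m<j<n-2m\}$. Then
\[
\Delta\sum_{j\notin\mathcal J,\ 1<j<n}\rho_j^2\le C(\Delta\log n+Mb\rho^2)=o(\rho^3).
\]
The indices outside $\mathcal J$ therefore contribute $o_2(\rho^3)$ to $R_n$. Indeed, H\"older's inequality handles the terms without $x_j$, and Lemma \ref{l:mom}(a), (b), (d) handles the others. The summands of $V_n^\circ$ that are absent from $\widehat V_n$ contribute $O_2(\Delta\log n)$.

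On $\mathcal J$ we have $\rho_j=\rho$. The term $r_j^0$ contributes $o_2(\rho^3)$ by H\"older's inequality. By (a) and (b), the terms $x_j\cdot r_j^1$ and $x_j\cdot(\hat H_j-H_j)e_j^+$ contribute $O_2(\sqrt\Delta\rho^2)$. By (d), $x_j\cdot(\hat H_j-H_j)D_j$ contributes $o_2(\sqrt\Delta\rho)$. By (c) and (a), the last two terms of $r_j$ contribute $O_2(\rho^3\sqrt b)$ and $O_2(\Delta\rho)$. Hence
\begin{equation}\label{eq:R}
R_n=\Delta\sum_{j\in\mathcal J}T_j+o_2(\rho^3).
\end{equation}
By (a), (b) and (c), the sum is $O_2(\sqrt\Delta\rho+\rho^2\sqrt b+\rho^3)=O_2(\rho^3)$. This proves Theorem \ref{th1}.\qed

\subsection{Proof of Theorem \ref{th2}}

\subsubsection{Reduction to a martingale}
Now $\rho\le C\sqrt b$. Let $\Pi:\Sy^2\to\Sy$ be the first projection. Given $K$ and $H$, set $\mathcal W^\pm=(\theta^{-1}K,\pm L)$ and
\[
\mathcal R=\tfrac12\big[\theta^{-1}\big(\Pi^*H\mathcal W^-+\mathcal W^{+*}H\Pi\big)-\mathcal W^{+*}H\star\mathcal W^-\big].
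\]
The function $J=L^*H\star L$ takes self-adjoint values and satisfies
\[
J'=HL-K^*H\star L=L^*H-L^*H\star K,\qquad J''=K^*H\star K-HK-K^*H .
\]
Therefore
\begin{equation}\label{eq:Rker}
\mathcal R=\frac12\begin{pmatrix}-\theta^{-2}J''&-\theta^{-1}J'\\\theta^{-1}J'&J\end{pmatrix},\qquad
\int_0^\infty\Tr(\mathcal R\Xi\mathcal R^*\Xi)\,du=\Upsilon_\theta(K;x,s)
\end{equation}
when $H=H(x)$ and $\Xi=\operatorname{diag}(\check x,s)$. A subscript $j$ on $\mathcal W^\pm$ or $\mathcal R$ means that $(K_j,H_j)$ is used. For a function $F$, write $F[l]=k\int_{(l-1)/k}^{l/k}F$.

\begin{lemma}\label{l:mart}
Suppose that $(K_j)$ is slow for the supremum norm. With $m=2Mk$, let
\[
\eta_i=k^{-1/2}\sum_{l=1}^m\mathcal R_{i-m}[l]\,\ve_{i-l}.
\]
Then
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\Big\|b^{-3/2}R_n-\sqrt\Delta\sum_{i>m}\eta_i\cdot\ve_i\Big\|_2=0 .
\]
This also holds along any sequence of models in a regular class.
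\end{lemma}

\begin{proof}
We start from \eqref{eq:R} and make four reductions.

\emph{Truncation.} For $j\in\mathcal J$ and large $n$, we have $N_j^\pm\ge m$. Then \eqref{eq:spot} and \eqref{eq:w} give
\[
\big|w_{j,l}^\pm-\sqrt\Delta\,\mathcal W_j^\pm[l]\mathbf 1_{\{l\le Mk\}}\big|\le C\sqrt\Delta\,(M+l/k)^{-3/2}.
\]
Apply the proofs of Lemma \ref{l:mom}(a)--(c) to these differences. They show that replacing the weights by $\sqrt\Delta\,\mathcal W_j^\pm[l]\mathbf 1_{\{l\le Mk\}}$ changes \eqref{eq:R} by at most $CM^{-1/2}b^{3/2}$ in $L^2$.

Next replace $\bar\ve$ by $\ve$ inside $e_j^-$, which changes $e_j^-$ by $O(b)$. Call the result $\tilde e_j$. Also replace $x_j$ by $\xi_j$ in $x_j\cdot H_je_j^+$. By (a) and (c), the total cost is $O_2(b^2)$.

\emph{The cubic term.} The variable $b^{-1/2}\tilde e_j$ has the form required by Lemma \ref{l:av}. So the cubic term contributes $o_2(b^{3/2})$.

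\emph{Freezing the coefficients.} Group the remaining terms by their latest increment. They equal $\sum_iq_i\cdot\bar\ve_i$, where
\[
q_i=\frac\Delta2\Big[\mathbf 1_{\mathcal J}(i)\Pi^*H_i\tilde e_i+\sqrt\Delta\sum_{j\in\mathcal J,\ i-Mk\le j<i}\mathcal W_j^+[i-j]^*H_j(\xi_j-\tilde e_j)\Big].
\]
The variable $q_i$ is $\F_{i-1}$-measurable, and $\|q_i\|_2\le C\sqrt\Delta\,b^{3/2}$. By (a), we may alter the $q_i$ by any amounts whose squared $L^2$ norms sum to $o(b^3)$. In particular, we may ignore $O(m)$ indices at either end.

Let $d_{ij}=|H_j-H_{i-m}|+\|K_j-K_{i-m}\|_\infty$. Replace each $(K_j,H_j)$ in $q_i$ by $(K_{i-m},H_{i-m})$. By (a) and H\"older's inequality, the squared $L^2$ norm of the change is at most
\[
C_M\Delta b^3\Big(\|d_{ii}\|_4^2+\frac1k\sum_{i-Mk\le j<i}\|d_{ij}\|_4^2\Big).
\]
By slowness, these bounds sum to $o(b^3)$.

After this replacement, $q_i=\Delta b\sum_{l\le m}\mathcal R'_{i,l}\ve_{i-l}$. The coefficient $\mathcal R'_{i,l}$ is given by the formula for $\mathcal R_{i-m}$ with three changes: $\mathcal W^\pm$ is cut off at $M$ and averaged over cells, the convolution is a Riemann sum, and the prefactor $\theta^{-1}$ is $(k\sqrt\Delta)^{-1}$. Cell averages converge in $L^2$, uniformly on compact sets of functions. By Young's inequality, the cutoff costs $O(M^{-1})$ in $L^2$. So, uniformly in $i$ and on $\Omega$,
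\[
k^{-1}\sum_{l\le m}|\mathcal R'_{i,l}-\mathcal R_{i-m}[l]|^2\le CM^{-2}+o(1).
\]
We may thus replace $q_i$ by $\sqrt\Delta\,b^{3/2}\eta_i$.

\emph{The drift.} Finally, replacing the outer $\bar\ve_i$ by $\ve_i$ costs $b^{3/2}\Delta\sum_i\eta_i\cdot\beta_i$. This is $o_2(b^{3/2})$ by Lemma \ref{l:av}.
\end{proof}

\subsubsection{The joint limit}
Under the hypothesis of Theorem \ref{th2}, $(K_j)$ is slow. Fix $M$, set $\eta_i=0$ for $i\le m$, and take
\[
\chi_i=\sqrt\Delta\,\big(\nabla g(c_{i-1})\cdot\xi_i,\ \eta_i\cdot\ve_i\big).
\]
Then $\sum\E|\chi_i|^4=O(\Delta)$. Multiplication by $\mathbf 1_{\{t_i\le t\}}$ preserves slowness, so Lemma \ref{l:av} gives
\begin{equation}\label{eq:var}
\Delta\sum_{i\le t/\Delta}\eta_i\cdot\Xi_i\eta_i=\Delta\sum_{i\le t/\Delta}\int_0^{2M}\Tr(\mathcal R_i\Xi_i\mathcal R_i^*\Xi_i)\,du+o_2(1).
\end{equation}
By Lemma \ref{l:basic}(ii), the right side converges. By \eqref{eq:Rker}, its limit tends to $\int_0^t\Upsilon_\theta(\bar K_s;c_s,\tilde c_s)ds$ as $M\to\infty$.

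The conditional covariance of the two components of $\chi_i$ is $\Delta$ times a slow linear form in $\eta_i$. Its sum vanishes in the limit, by Lemma \ref{l:av}. The same holds for $\Delta\sum_i\eta_i\cdot\Delta^{-1/2}\E_{i-1}[\ve_i\Delta_i^nN]$. To see this, project the array of Lemma \ref{l:basic}(iii) on a large ball. The projection is slow, and the rest is small by Cauchy--Schwarz.

So \eqref{eq:JP} holds with a diagonal $\mathsf Q$. Letting $M\to\infty$ and using \eqref{eq:lead} and Lemma \ref{l:mart} completes the proof.\qed

\subsection{Proof of Proposition \ref{pr:opt}}

A change of variables shows that $\theta^3\Upsilon_\theta(K)=\Upsilon_1(\theta^{-1}K(\cdot/\theta))$, so let $\theta=1$. Let $J_{pq}$ and $H_{pq}$ be the entries of $J_0=\check x^{1/2}J\check x^{1/2}$ and of $H_0$ in an orthonormal eigenbasis of $\kappa$, with eigenvalues $\kappa_p$. Then
\[
4\Upsilon_1=\sum_{p,q}\int_0^\infty\big[(J_{pq}'')^2+(\kappa_p^2+\kappa_q^2)(J_{pq}')^2+\kappa_p^2\kappa_q^2J_{pq}^2\big]\,du .
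\]
We have $J_{pq}(0)=0$ and $J_{pq}'(0)=H_{pq}$, and both functions vanish at infinity. Expanding the square below and integrating by parts gives
\[
4\Upsilon_1=\sum_{p,q}(\kappa_p+\kappa_q)H_{pq}^2+\sum_{p,q}\int_0^\infty\big[J_{pq}''+(\kappa_p+\kappa_q)J_{pq}'+\kappa_p\kappa_qJ_{pq}\big]^2du .
\]
The first sum is $4\Upsilon_{\min}$. For $K^{x,s}$ we have $J_{pq}=H_{pq}\,e^{-\kappa_p\cdot}\star e^{-\kappa_q\cdot}$, so the second sum vanishes.

If $d=1$ and $H\ne0$, equality forces $L\star L(u)=ue^{-\kappa u}$. The Laplace transform of $L$ at $z$ is then $\pm(\kappa+z)^{-1}$. Since $L(0)=1$, we get $L(u)=e^{-\kappa u}$.\qed

\subsection{Proof of Theorem \ref{th3}}

Let $\mathcal H=\mathcal H_T$ and $\bar c_j=\Delta^{-1}\int_{t_{j-1}}^{t_j}c_tdt$. Given $\mathcal H$, the increments of $X$ are independent $N(0,\Delta\bar c_j)$. The derivative of their log-likelihood in a direction $(\dot{\bar c}_j)$ is
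\begin{equation}\label{eq:score}
\sum_j\dot{\bar c}_j\cdot\mathsf C(\bar c_j)^{-1}(Y_j-\bar c_j).
\end{equation}
Put $h(x)=\check x\nabla g(x)$, $h_j=h(\bar c_j)$ and $S_n=\Delta\sum_{j=1}^n\nabla g(\bar c_j)\cdot(Y_j-\bar c_j)$. Then $S_n/\Delta$ is \eqref{eq:score} in the direction $(h_j)$.

\begin{lemma}\label{l:risk}
Take $k$ and $N_n$ as in \eqref{eq:pilot}, and take any sequence of models in a regular class. Suppose that the $K_j$ are either those of $\widehat V_n^\lambda$, or are slow, $\mathcal H$-measurable and as in Assumption \ref{a2}. Then $\widehat V_n-V=S_n+R_n+O_2(\Delta)$, and
\[
\mathcal E_n(\widehat V_n,P)=\E\int_0^T\Upsilon_1(K_{\lceil t/\Delta\rceil};c_t,\tilde c_t)\,dt+o(1).
\]
\end{lemma}

\begin{proof}
Up to $O_2(\Delta)$, the difference $V_n^\circ-V-S_n$ equals
\begin{align*}
&\Delta\sum_j\big[\nabla g(c_{j-1})-\nabla g(\bar c_j)+\tfrac12H_jD_j\big]\cdot(Y_j-\bar c_j)\\
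&\qquad+\Delta\sum_j\big[\nabla g(c_{j-1})+\tfrac12H_jD_j\big]\cdot(\bar c_j-c_{j-1}).
\end{align*}
In both sums, the summands are $O_2(\sqrt\Delta)$ and have $\F_{j-1}$-conditional mean $O(\Delta)$. This proves the first claim.

Since $\Sigma$ is $C^2$, Taylor's formula around $\bar c_j$ gives
\[
\E S_n^2=\Delta^2\sum_j\E\Sigma(\bar c_j)=\Delta\E\int_0^T\Sigma(c_t)dt+O(\Delta^2).
\]
In both cases $(K_j)$ is slow; in the first case this follows from Lemma \ref{l:pilot}. Lemma \ref{l:mart} and \eqref{eq:var} then show that $\Delta^{-3/2}\E R_n^2$ equals the asserted value of $\mathcal E_n$ up to $o(1)$. Since $\E[S_nV]=0$, it remains to prove that
\begin{equation}\label{eq:cross}
\E[S_n\widehat V_n]=\E S_n^2+o(\Delta^{3/2}).
\end{equation}
Cauchy--Schwarz would give an error $O(\Delta^{5/4})$, so we use the fact that $S_n/\Delta$ is a score.

Replace $\Delta_j^nX$ by $(I+\epsilon B_j)\Delta_j^nX$, where $B_j=\bar c_j\nabla g(\bar c_j)$. Let a dot denote the derivative at $\epsilon=0$. Then $\dot Y_j=B_jY_j+Y_jB_j^*$ has mean $h_j$ given $\mathcal H$. The estimator is a locally Lipschitz function of the increments, with a gradient of polynomial growth. Differentiating its conditional expectation and using \eqref{eq:score} yields
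\[
\E[S_n\widehat V_n]=\Delta^2\sum_{j=j_n}^{n-1}\E\dot\phi_j .
\]
With $(p,y,f)=(\hat c_j^-,Y_j,\hat c_j^+)$, we have
\begin{align*}
\dot\phi_j={}&\nabla g(p)\cdot\dot y+(y-p)\cdot H(p)\dot p+\tfrac12\nabla^3g(p)[\dot p,y-p,f-p]\\
&+\tfrac12(\dot y-\dot p)\cdot H(p)(f-p)+\tfrac12(y-p)\cdot H(p)(\dot f-\dot p).
\end{align*}

We first bound $\dot p$. The process $h(c)$ is an It\^o process with bounded coefficients. The variable $\dot Y_j$ has bounded conditional moments, and $\E_{j-1}\dot Y_j=h(c_{j-1})+O(\sqrt\Delta)$. So Lemma \ref{l:mom}(a) applies to $(\dot Y,h(c))$ as it does to $(Y,c)$, now for every $q$.

In particular, the differences of averages in \eqref{eq:pilot} and their derivatives are $O_q(k^{-1/2})$. Hence $\dot x_j^0$ and $\dot s_j^0$ are $O_q(1)$. The projections are Lipschitz and $K^{x,s}$ is smooth in $(x,s)$. Thus $|\dot K_j(u)|\le O_q(1)e^{-u/C}$ and $\int\dot K_j=0$, and $\dot K_j$ has the same measurability as $K_j$. For $\mathcal H$-measurable kernels, $\dot K_j=0$. Since $\dot p=\sum_l(a_{j,l}^-\dot Y_{j-l}+\dot a_{j,l}^-Y_{j-l})$ and $\sum_l\dot a_{j,l}^-=0$, we obtain
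\[
\dot p-h_j=O_q(\rho_j),\qquad e:=\bar c_j-p=O_q(\rho_j).
\]

Given $\mathcal H\vee\F_{j-1}$, the pairs $(y,\dot y)$ and $(f,\dot f)$ are independent, and $\dot\phi_j$ is affine in each pair. In $\E\dot\phi_j$ we may therefore replace $(y,\dot y)$ by $(\bar c_j,h_j)$. The coefficients of $(f,\dot f)$ then become $\F_j$-measurable and $O_q(\rho_j)$. The drifts of $c$ and $h(c)$ are bounded, so
\[
\E_j(f,\dot f)=(\bar c_j,h_j)+O_q(\sqrt\Delta).
\]
We may thus replace $(f,\dot f)$ by $(\bar c_j,h_j)$ as well, at a cost $O(\rho_j\sqrt\Delta)$. What remains of $\dot\phi_j$ is
\[
h_j\cdot\big(\nabla g(p)+H(p)e+\tfrac12\nabla^3g(p)[e,e]\big)+\tfrac12\nabla^3g(p)[\dot p-h_j,e,e].
\]
By Taylor's formula, this differs from $h_j\cdot\nabla g(\bar c_j)=\Sigma(\bar c_j)$ by at most $C|e|^2(\omega(|e|)+|\dot p-h_j|)$. Summing over $j$, we get $\Delta\sum_j\E\dot\phi_j=\Delta\sum_{j=1}^n\E\Sigma(\bar c_j)+o(\sqrt\Delta)$. This is \eqref{eq:cross}.
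\end{proof}

Let $\lambda<1/A$. By Lemmas \ref{l:risk} and \ref{l:pilot}, uniformly on $\mathcal P$,
\[
\mathcal E_n(\widehat V_n^\lambda,P)=\E_P\int_0^T\Upsilon_1(K^{c_t,\tilde c_t+\lambda I};c_t,\tilde c_t)\,dt+o(1).
\]
The function $\Upsilon_1$ is nondecreasing in $s$. By Proposition \ref{pr:opt}, the integrand therefore lies between $\Upsilon_{\min}(c_t,\tilde c_t)$ and $\Upsilon_{\min}(c_t,\tilde c_t+\lambda I)$. These differ by at most $C\sqrt\lambda$, since the operator square root is $1/2$-H\"older. A diagonal argument gives the last assertion of the theorem.\qed

\subsection{Proof of Theorem \ref{th4}}

We construct a prior on models near $P_0$. Under this prior, the error of an estimator of the form \eqref{eq:est} has a posterior mean that is negligible at the scale $\Delta^{3/4}$. That estimator is then nearly Bayes to second order, and Lemma \ref{l:risk} gives its risk.

\subsubsection{A differential identity}
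Let $\kappa>0$ and $H_0$ be self-adjoint operators, and let $J_0=e^{-\cdot\kappa}H_0\star e^{-\cdot\kappa}$. On $[0,\infty)$, define a self-adjoint $\alpha$, and then $\gamma$, by
\[
\kappa\alpha+\alpha\kappa=-\tfrac12J_0'',\qquad\kappa\gamma+\alpha'=-\tfrac12J_0'\kappa .
\]
Let $U(u)=(\alpha(|u|),\operatorname{sgn}(u)\gamma(|u|))$, a map from $\Sy^2$ to $\Sy$, and let $\Theta=2\gamma(0)$. The function $U$ is smooth off $0$, where it has the jump $(0,\Theta)$. It decays exponentially, together with its derivatives. With $\mathcal T=\binom{\kappa U}{-U'}$, we have for $u>0$
\begin{equation}\label{eq:ode}
\mathcal T(u)+\mathcal T(-u)^*=
\begin{pmatrix}\kappa\alpha+\alpha\kappa&\kappa\gamma+\alpha'\\-(\kappa\gamma+\alpha')^*&-(\gamma+\gamma^*)'\end{pmatrix}
=\frac12\begin{pmatrix}-J_0''&-J_0'\kappa\\\kappa J_0'&\kappa J_0\kappa\end{pmatrix}.
\end{equation}
Only the lower right entry needs checking. The definitions give
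\[
-2\kappa(\gamma+\gamma^*)'\kappa=\kappa^2J_0''+J_0''\kappa^2-J_0''''.
\]
This equals $\kappa^2J_0\kappa^2$, because $(\partial^2-\kappa_p^2)(\partial^2-\kappa_q^2)J_{pq}=0$ in an eigenbasis of $\kappa$.

\subsubsection{The family of models}
The construction depends on $\lambda\in(0,1)$, a number $\bar\nu$ of blocks and a width $\iota>0$. We write $o_*(1)$ for a quantity whose absolute value vanishes when upper limits are taken in the order $n\to\infty$, $\iota\to0$, $\bar\nu\to\infty$, $\lambda\to0$. The blocks are $[\tau_\nu,\tau_{\nu+1})$, where $\tau_\nu=\Delta\lfloor\nu n/\bar\nu\rfloor$.

Under $P_0$, on an extension if necessary, write $dc=\tilde\mu\,dt+\tilde c^{1/2}dB^0$, with $B^0$ a standard Brownian motion in $\Sy$. Let $\mu_\nu$ and $\Lambda_\nu-\lambda I$ be the averages of $\tilde\mu$ and $\tilde c^{1/2}$ over block $\nu-1$; both are zero for $\nu=0$. Let $F^0_0=c_0$ and $dF^0=\mu_\nu dt+\Lambda_\nu dB^0$ on block $\nu$. In the iterated limit, $(F^0,\Lambda^2)\to(c,\tilde c)$ in probability in $C\times L^1$.

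Call $(F^0_{\tau_0},\mu_0,\Lambda_0,F^0_{\tau_1},\mu_1,\Lambda_1,\dots,F^0_T)$ the \emph{skeleton}. Let $Q_\nu$ be the conditional law of $(\mu_\nu,\Lambda_\nu)$ given the preceding entries. Choose it to be supported by $|\mu_\nu|\le A$ and $\lambda I\le\Lambda_\nu\le(1+\sqrt A)I$.

Let $\mathcal C_p=\{x:(pA)^{-1}I\le x\le pAI\}$. Fix a smooth map $\Phi:\Sy\to\mathcal C_4$ that is the identity on $\mathcal C_3$ and is constant outside a compact set. Let $\varphi_u$ be the flow of the compactly supported $C^2$ vector field $h$.

For $\vartheta=(\vartheta_1,\vartheta_2)\in[-\iota,\iota]^2$, we define a model $P_{n,\vartheta}$. Draw $F_0$ with the law of $c_0$. At time $\tau_\nu$, draw $(\mu_\nu,\Lambda_\nu)$ from $Q_\nu$, given the skeleton of $F$ so far. Call the block \emph{good} if $F_{\tau_\nu}\in\mathcal C_2$.
\begin{itemize}
\item On a good block, take $\kappa$, $H_0$ and $K^{(\nu)}=K^{x,s}$ from \eqref{eq:opt}, with $x=F_{\tau_\nu}$ and $s=\Lambda_\nu^2$. Take $U$ and $\Theta$ as above, and put $\Lambda'=\check x^{1/2}\kappa$.
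\item On a bad block, put $K^{(\nu)}(u)=e^{-u}I$, $U=0$, $\Theta=0$ and $\Lambda'=\Lambda_\nu$.
\end{itemize}
In both cases $\Lambda'\Lambda'^*=\Lambda_\nu^2$. With a new standard Brownian motion $B$ in $\Sy$, set on the block
\[
F_t=F_{\tau_\nu}+\mu_\nu(t-\tau_\nu)+\Lambda'e^{\vartheta_2\Theta}(B_t-B_{\tau_\nu}),\qquad c_t=\varphi_{\vartheta_1}(\Phi(F_t)).
\]
The process $X$ is driven by an independent $W$.

For fixed $\lambda,\bar\nu$ and small $\iota$, It\^o's formula shows that
\[
\mathcal P=\{P_{n,\vartheta}:n\ge n_0,\ \vartheta\in[-\iota,\iota]^2\}
\]
is regular. Once $\iota|\Theta|\le1$, its bounds on $c,c^{-1},\tilde\mu,\tilde c$ do not depend on $\lambda,\bar\nu,\iota$.

When $\vartheta_2=0$, the skeletons of $F$ and $F^0$ have the same law. In general, their total variation distance is at most $C_\lambda\bar\nu\iota$. The oscillation of $F$ within blocks tends to zero in probability as $\bar\nu\to\infty$. Hence, uniformly in $\vartheta$, the following three quantities are $o_*(1)$: the distance from $P_{n,\vartheta}$ to $P_0$, the difference $\mathcal B(P_{n,\vartheta})-\mathcal B(P_0)$, and the probability that some block is bad.

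Let $\vartheta_1,\vartheta_2$ be independent, with a $C^1$ density $\pi$ that is supported by $[-\iota,\iota]$ and has finite Fisher information. From now on, expectations include this prior. Let $\mathcal G$ be generated by the observations and the skeleton. Let $\widehat V_n$ be the estimator \eqref{eq:est}, with $k,N_n$ as in \eqref{eq:pilot} and with $K_j$ the kernel $K^{(\nu)}$ of the block containing $t_{j-N_n-1}\vee0$. It is $\mathcal G$-measurable, and Lemmas \ref{l:mart} and \ref{l:risk} apply to it uniformly in $\vartheta$.

\subsubsection{The posterior mean of $S_n$}
Hold $F$ fixed and integrate by parts in $\vartheta_1$. This shows that
\[
\Psi_1=\sum_j\partial_{\vartheta_1}\bar c_j\cdot\mathsf C(\bar c_j)^{-1}(Y_j-\bar c_j)+\frac{\pi'}\pi(\vartheta_1)
\]
satisfies $\E[\Psi_1|\mathcal G]=0$. Now $\partial_{\vartheta_1}\bar c_j=\Delta^{-1}\int_{t_{j-1}}^{t_j}h(c_t)dt=h_j+O_2(\sqrt\Delta)$. So $\Delta\Psi_1=S_n+O_2(\Delta)$, and
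\begin{equation}\label{eq:post1}
\E[S_n|\mathcal G]=O_2(\Delta).
\end{equation}

\subsubsection{The posterior mean of $R_n$}
Let $z_j=\Delta^{-1/2}\Delta_j^nB$. On a good block, number the increments $1,\dots,N$, and put
\[
y_j=\check x^{-1/2}(Y_j-\bar c_j),\qquad\ve_j^\circ=(y_j,z_j).
\]
For $0\le j\le N$, define
\[
u_j^0=\sqrt\Delta\sum_{i=1}^NU\Big(\frac{j-i+1/2}k\Big)\ve_i^\circ,\qquad
u_j=u_j^0-\Big(1-\frac jk\Big)^+u_0^0-\Big(1-\frac{N-j}k\Big)^+u_N^0 .
\]
For large $n$, we have $u_0=u_N=0$.

\emph{A vector field that fixes $\mathcal G$.} Hold fixed the observations, $\vartheta_1$, the block coefficients, and the Brownian bridges of $B$ between sampling times. On the variables $(\vartheta_2,z)$, consider the vector field
\[
\dot\vartheta_2=1,\qquad\dot z_j=\Delta^{-1/2}(u_j-u_{j-1})-\Theta z_j,
\]
with $\dot z_j=0$ on bad blocks. Along this field, for $t\in[t_{j-1},t_j]$ in a good block,
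\begin{equation}\label{eq:Fdot}
\dot F_t=\Lambda'e^{\vartheta_2\Theta}\big[u_{j-1}+\Theta(B_t-B_{t_{j-1}})+\Delta^{-1/2}(t-t_{j-1})\dot z_j\big].
\end{equation}
In particular, $\dot F_{t_j}=\Lambda'e^{\vartheta_2\Theta}u_j$, so $\dot F=0$ at every $\tau_\nu$. The divergence of the field with respect to the joint density is
\[
\Psi_2=\sum_j\dot{\bar c}_j\cdot\mathsf C(\bar c_j)^{-1}(Y_j-\bar c_j)-\sum_jz_j\cdot\dot z_j+\sum_j\operatorname{div}_{z_j}\dot z_j+\frac{\pi'}\pi(\vartheta_2).
\]
We claim that $\E[\Psi_2|\mathcal G]=0$. Divergence with respect to a measure does not depend on the coordinates, so use the coordinates $(\vartheta_2,F_{t_1},\dots,F_{t_n})$. In them, the field has no component along the skeleton. The block coefficients and the factors $Q_\nu$ depend only on the skeleton, so they are never differentiated. Integration by parts in the other coordinates proves the claim. There are no boundary terms, because the density has Gaussian tails and $\pi(\pm\iota)=0$.

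\emph{The form of $\Psi_2$.} On a good block, write
\[
u_{j-1}=\sqrt\Delta\sum_iU_{ji}\ve_i^\circ,\qquad\dot z_j=\sqrt\Delta\sum_iU'_{ji}\ve_i^\circ .
\]
The term $\Theta z_j$ cancels the jump of $U$. Hence $|U_{ji}|+|U'_{ji}|\le C_\lambda e^{-|j-i|/(C_\lambda k)}$. For $i\ne j$ and $k<j\le N-k$, these coefficients equal $U((j-i)/k)$ and $U'((j-i)/k)$, up to $o(1)$ times the same bound. By \eqref{eq:Fdot}, the $j$th likelihood term of $\Psi_2$ is
\[
y_j\cdot\big(G_ju_{j-1}+\sqrt\Delta\,G_j'\dot z_j+G_j''\big).
\]
For given $\vartheta$, the coefficients $G_j,G_j',G_j''$ are $\mathcal H_{t_j}$-measurable. The first two are bounded, $G_j''=O_2(\sqrt\Delta)$, and
\[
G_j=\check x^{1/2}\mathsf C(\bar c_j)^{-1}\Big(\frac1\Delta\int_{t_{j-1}}^{t_j}D(\varphi_{\vartheta_1}\circ\Phi)(F_t)\,dt\Big)\Lambda'e^{\vartheta_2\Theta}.
\]
The sum $\sum y_j\cdot G_j''$ and the prior term are $O_2(1)$.

Consider the diagonal terms $i=j$. Recall that $y_i$ depends on $z$ through $\bar c_i$. Let $A_i=\sum_j(\partial\bar c_i/\partial z_j)(\partial\dot z_j/\partial y_i)$ be the coefficient of $y_i$ in $\dot{\bar c}_i$. Let $A_i'$ be the coefficient of $z_i$ in $\dot z_i$, at fixed $y$. The chain rule gives
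\[
\sum_j\operatorname{div}_{z_j}\dot z_j=\sum_i\big[\Tr A_i'-\Tr(\check x^{-1/2}A_i)\big].
\]
The $i$th summand is exactly minus the conditional mean of
\[
A_iy_i\cdot\mathsf C(\bar c_i)^{-1}(Y_i-\bar c_i)-z_i\cdot A_i'z_i .
\]
Here the first term is conditioned on $\mathcal H\vee\F_{i-1}$ and the second on $\F_{i-1}$. The diagonal terms that mix $y_i$ and $z_i$ are centered given $\mathcal H\vee\F_{i-1}$. So the diagonal terms and the divergence together form a sum of martingale differences, each $O_2(\sqrt\Delta)$. Their total is $O_2(1)$.

For the off-diagonal terms we use the following bound. Let $a_j,a_j'$ be martingale differences with $\E_{j-1}|a_j'|^4\le C$. Let $T_{ji}$ be $\F_{(i\wedge j)-1}$-measurable, with deterministic bounds $|T_{ji}|\le\bar T_{|j-i|}$. Then
\begin{equation}\label{eq:dec}
\Big\|\sum_{i\ne j}a_j\cdot T_{ji}a_i'\Big\|_2^2\le C\sum_l\bar T_l^2\sum_j\|a_j\|_4^2 .
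\end{equation}
Indeed, the part $i<j$ is a martingale in $j$, and H\"older's and Burkholder's inequalities bound its increments. The part $i>j$ is a martingale in $i$, whose coefficients are themselves martingale sums.

On good blocks, consider the differences
\[
G_j-\kappa,\qquad\ve_j-(\check x^{1/2}y_j,\Lambda'z_j),\qquad H_j-H(x).
\]
For fixed $\lambda$, they tend to zero in $L^4$, uniformly in $j$, as $n\to\infty$, $\iota\to0$ and $\bar\nu\to\infty$. The reason is that $F$ stays close to $x$ and $\Phi$ is the identity near $x$.

Apply \eqref{eq:dec} with $a_j=(G_j-\kappa)^*y_j$ and with $a_j=\sqrt\Delta\,G_j'^*y_j$. Apply it also to the errors in $U_{ji},U_{ji}'$ and to the $O(k)$ indices at the ends of each block. In each case $\sum_l\bar T_l^2\le C_\lambda k$. We obtain $\|\Delta\Psi_2-\mathcal Q_n\|_2=\Delta^{3/4}o_*(1)$, where
\[
\mathcal Q_n=\Delta^{3/2}\sum_{\text{good blocks}}\ \sum_{i<j}\ve_j^\circ\cdot\Big[\mathcal T\Big(\frac{j-i}k\Big)+\mathcal T\Big(\frac{i-j}k\Big)^*\Big]\ve_i^\circ .
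\]

\emph{Comparison with $R_n$.} In the martingale of Lemma \ref{l:mart}, the first $2N_n$ indices of each block are negligible. The remaining indices of bad blocks contribute at most $C\,\mathbb P(\text{some block is bad})$ to its second moment, with $C$ free of $\lambda$. On good blocks, the martingale isometry and \eqref{eq:dec} allow us to replace $H_{i-m}$ by $H(x)$, and $\ve_i$ by $\mathsf D\ve_i^\circ$, where $\mathsf D=\operatorname{diag}(\check x^{1/2},\Lambda')$.

By \eqref{eq:Rker} with $\theta=1$, the operator $\mathsf D^*\mathcal R\mathsf D$ is the right side of \eqref{eq:ode}. Letting $M\to\infty$ directly after $n\to\infty$ gives $\|R_n-\mathcal Q_n\|_2=\Delta^{3/4}o_*(1)$. Since $\E[\Psi_2|\mathcal G]=0$,
\begin{equation}\label{eq:post2}
\|\E[R_n|\mathcal G]\|_2\le\|R_n-\Delta\Psi_2\|_2=\Delta^{3/4}o_*(1).
\end{equation}

\subsubsection{Conclusion}
Any estimator $\widetilde V$ is $\mathcal G$-measurable, and so is $\widehat V_n$. Hence
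\[
\E(\widetilde V-V)^2\ge\E\big(V-\E[V|\mathcal G]\big)^2=\E(\widehat V_n-V)^2-\big\|\E[\widehat V_n-V|\mathcal G]\big\|_2^2 .
\]
By Lemma \ref{l:risk}, \eqref{eq:post1} and \eqref{eq:post2}, the last term is $\Delta^{3/2}o_*(1)$. By Lemma \ref{l:risk} and Proposition \ref{pr:opt}, $\mathcal E_n(\widehat V_n,P_{n,\vartheta})\ge\mathcal B(P_{n,\vartheta})-o(1)$ uniformly in $\vartheta$.

So the prior mean of $\mathcal E_n(\widetilde V,P_{n,\vartheta})$ is at least $\mathcal B(P_0)-o_*(1)$, uniformly in $\widetilde V$. Choosing $\lambda$, $\bar\nu$, $\iota$ and $n_0$ in this order completes the proof.\qed

\section{Other Technical Proofs}\label{appB}

\begin{proof}[Proof of Lemma \ref{l:basic}]
Write $X=X'+X''$, where $X''$ is the jump integral in \eqref{eq:X}. Let $Y_j'=\Delta^{-1}\Delta_j^nX'(\Delta_j^nX')^*$. On $\{|\Delta_j^nX'|\le v_n/2\}$, we have
\[
|Y_j-Y_j'|\le C\Delta^{-1}v_n\big(|\Delta_j^nX''|\wedge v_n\big).
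\]
The complement has conditional probability smaller than any power of $\Delta$, and on it $|Y_j-Y_j'|\le5|Y_j'|$. Moreover,
\[
\E_{j-1}(|\Delta_j^nX''|\wedge v_n)\le\Delta\int(\Gamma\wedge v_n)\,d\mathfrak m\le C\Delta v_n^{1-r}.
\]
It follows that
\[
\E_{j-1}|Y_j-Y_j'|^q\le C\Delta^{1-q+(2q-r)\varpi}+C\Delta .
\]
By \eqref{eq:Y}, this is $o(\sqrt\Delta)$ for $q=1$, $o(1)$ for $q=2$ and $O(1)$ for $q=8$. If $X$ is continuous, the first term is absent.

For a progressive $\psi\in L^2(dt\otimes d\mathbb P)$, the array $\psi_j=\Delta^{-1}\E_{j-1}\int_{t_{j-1}}^{t_j}\psi_tdt$ is the orthogonal projection of $\psi$ on the predictable arrays. Elementary processes are dense, so $\psi_j\to\psi$ in $L^2$. Let $\mathcal Z_t=X_t'-X'_{t_{j-1}}$ on $(t_{j-1},t_j]$. Then $\E_{j-1}\mathcal Z_t=O(\Delta)$ and $\E_{j-1}|\mathcal Z_t|^2\le C\Delta$. Splitting $\psi_t=\psi_j+(\psi_t-\psi_j)$ and using conditional Cauchy--Schwarz, we get
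\begin{equation}\label{eq:star}
\Delta^{-3/2}\E_{j-1}\int_{t_{j-1}}^{t_j}\mathcal Z_t\otimes\psi_t\,dt\to0\quad\text{in }L^2(dt\otimes d\mathbb P).
\end{equation}
It\^o's formula gives
\[
Y_j'-c_{j-1}=\frac1\Delta\int_{t_{j-1}}^{t_j}\big[(c_t-c_{j-1})\,dt+\mathcal Z_t\,dX_t'^*+dX_t'\,\mathcal Z_t^*\big].
\]
Together with the jump bounds, this yields (i). With \eqref{eq:star} for $\psi=\mu$, it also yields the limit of $\beta_j$.

Let $\xi_j'$ be the $dW$-part of the last display. Then $\E_{j-1}|\xi_j-\xi_j'|^2$ is bounded by a deterministic $o(1)$. The It\^o isometry gives $\E_{j-1}\xi_j'^{\otimes2}=\check c_{j-1}+O(\sqrt\Delta)$ and $\E_{j-1}\zeta_j^{\otimes2}\to\tilde c_t$.

By the Kunita--Watanabe inequality, $\langle X',N\rangle$ and $\langle c,N\rangle$ have densities in $L^2(dt\otimes d\mathbb P)$. Apply \eqref{eq:star} to the first density and $\psi_j\to\psi$ to the second. This proves (iii), since the replacement of $\xi_j$ by $\xi_j'$ and the removal of the drift of $c$ cost $o(1)\E N_T^2$ in squared norm. Taking for $N$ the martingale part of $c$ shows that the off-diagonal block of $\Xi_j$ vanishes in the limit. This completes (ii).

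On a regular class, $Y_j=Y_j'$ and $\E[Y_j|\mathcal H\vee\F_{j-1}]=\bar c_j$. Hence the first component of $\beta_j$ and the off-diagonal block of $\Xi_j$ are $O(\sqrt\Delta)$. For $\psi=\tilde\mu$ or $\tilde c$, the projection $\psi_j$ is at least as close to $\psi$ as the average of $\psi$ over the preceding sampling interval. That average converges uniformly on the class, by the third regularity condition. This gives (iv).
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:av}]
We have $\|\eta_j\|_8\le C$. By H\"older's inequality and slowness, we may replace $G_j$ and $\Xi_j$ by $G_{j-m}$ and $\Xi_{j-m}$, which are $\F_{j-m-1}$-measurable. Center each summand given $\F_{j-m-1}$. Centered summands whose indices differ by more than $m$ are orthogonal, so they contribute $O_2(\sqrt{m\Delta})$.

It remains to treat the conditional moments of $\eta_j$. The first is zero. The second differs from $k^{-1}\sum_lF_{j,l}\Xi_{j-m}F_{j,l}^*$ by at most $Ck^{-1}\sum_l\E_{j-m-1}|\Xi_{j-l}-\Xi_{j-m}|$. The third is $O(k^{-1/2})$ plus three permutations of
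\[
\frac1k\sum_l\E_{j-m-1}\big[\eta_j^{(l)}\otimes F_{j,l}(\Xi_{j-l}-\Xi_{j-m})F_{j,l}^*\big].
\]
Here $\eta_j^{(l)}$ is the part of $\eta_j$ with lags greater than $l$. It is conditionally centered, which is why $\Xi_{j-m}$ could be subtracted. Both errors vanish in $L^2$ after averaging over $j$, because $(\Xi_j)$ is slow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:pilot}]
Lemma \ref{l:mom}(a) gives $\bar Y_i-c_i=O_4(\Delta^{1/4})$. Summation by parts gives
\[
\sqrt k\,(\bar Y_i-\bar Y_{i-k})=k^{-1/2}\sum_{l=0}^{2k-1}\big[\pm\xi_{i-l}+k\sqrt\Delta\,(1-|l/k-1|)\,\zeta_{i-l}\big]+O(\sqrt b),
\]
with the plus sign for $l<k$. By Lemma \ref{l:basic}(ii), its second moment given $\F_{i-2k}$ converges to $2\check c_t+\frac23\tilde c_t$ in $L^1(dt\otimes d\mathbb P)$.

Subtract these conditional moments from the summands of \eqref{eq:pilot}. The resulting terms are orthogonal when their indices $\nu$ differ by at least two, so their average is $O_2(\ell_n^{-1/2})$. All time shifts involved are $O(N_n\Delta)=o(1)$, and so they do not affect the limits. On a regular class each step is uniform, by Lemma \ref{l:basic}(iv) and the third regularity condition.
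\end{proof}

\end{document}
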